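\documentclass[conference]{IEEEtran}
\usepackage{cite,booktabs,framed}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Hutchinson's Trace Estimator by Counting Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive moment, sub-gamma and tail bounds for Hutchinson's trace
estimator from one union bound over perfect matchings. The argument needs
no eigenvalues, hypercontractivity or Gaussian integrals, and it treats both
tails at once. Our target is the main theorem of Skorski (2020), which turns
out to be false as printed. We prove its moment bound for every order at
which it holds, namely $d\geqslant 4$. We prove its other assertions with
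corrected constants, and show that the corrected variance factor, scale and
tail exponent are optimal.
\end{abstract}

\section{Introduction}

\subsection{Background}

Many large matrices, such as Hessians of statistical models, can be applied
to a vector but are too costly to write down. Their traces can still be
estimated by random probing. For a non-zero symmetric positive semi-definite
$m\times m$ matrix $A=(a_{ij})$, Hutchinson's estimator~\cite{Hut} is
\begin{align}
 \tr_H(A)\triangleq z^TAz,\quad z\text{ uniform on }\{-1,1\}^m.
\end{align}
Its mean is $\tr(A)$. Let $\tr_{H^{(n)}}(A)$ be the average of $n$
independent copies, and write the relative errors as
\begin{align*}
 \err_{H^{(n)}}(A)\triangleq\frac{\tr_{H^{(n)}}(A)}{\tr(A)}-1,
 \qquad \err_H\triangleq\err_{H^{(1)}}.
\end{align*}
This note is about the following question.
\begin{framed}
\noindent How little machinery is needed to bound the moments and tails of
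these errors, with the right constants, for all $A$?
\end{framed}

\subsection{Related Work}

Finite-sample guarantees are due to Avron and Toledo~\cite{AT}, and were
made independent of the rank by Roosta-Khorasani and Ascher~\cite{RA}. The
latter proof is the simplest earlier route to a tail bound that we know. It
diagonalizes $A$, reduces to rank one by convexity, and imports two
estimates of Achlioptas~\cite{Ach}: a Gaussian comparison for the upper tail
and a fourth-moment argument for the lower tail. Garivier and
Pilliat~\cite{GP} give a modern treatment of the rank-one step.

Skorski~\cite{Sko} combines diagonalization with hypercontractivity.
Theorem~1 of that paper asserts, for $X=\err_H(A)$ and all integers
$d\geqslant2$, that
\begin{equation}\label{eq:claimed}
\begin{gathered}
 \|X\|_d\leqslant d-1,\qquad X\in\Gamma(1,\tfrac83),\\
 \Pr[|X|\geqslant\epsilon]\leqslant
 \exp\Big(-\frac{\epsilon^2}{2(1-\frac83\epsilon)}\Big)
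\end{gathered}
\end{equation}
(see Section~\ref{sec:prelim} for the notation). Each of the three
assertions fails on a matrix of size at most $3$. The proof treats $z_iz_j$
and $z_jz_i$ as uncorrelated, which loses a factor $2$ in the variance, and
the tail bound has the wrong sign in its denominator. With the variance
repaired, that argument gives $\|X\|_d\leqslant\sqrt2\,(d-1)$.

Later work obtains finer information with stronger tools. Cortinovis and
Kressner~\cite{CK} prove matrix-dependent bounds by the entropy method.
Skorski and Temperoni~\cite{ST} find the extremal moments in rank one by
proving Schur-concavity; the rank-one case of \eqref{eq:moments} below
follows from their result. Most recently, Sk\'orski~\cite{HW} proves a sharp
Hanson--Wright inequality by diagonal tilting, Gaussian comparison and
diagonalization. It covers all symmetric matrices and implies the sub-gamma
parameters $(2,2)$ obtained below.

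\section{Contribution}

\subsection{Summary}

\begin{itemize}
\item \textbf{One Counting Argument.} We bound the $d$-th moment of the error
by the number of perfect matchings of $2d$ points that avoid a fixed one.
This short step replaces diagonalization, the reduction to rank one,
hypercontractivity, Gaussian comparison and the separate lower-tail estimate.
The proofs of the upper bounds cite nothing beyond Markov's inequality.
\item \textbf{Correct Constants.} Since \eqref{eq:claimed} is false, it cannot
be proved verbatim. We prove $\|X\|_d\leqslant d-1$ for all $d\geqslant4$,
without the factor $\sqrt2$, and disprove it for $d=2,3$. The other two
assertions are proved with the best sub-gamma parameters and the best
exponential rate in $n$.
\end{itemize}

The contribution is the proof: the constants are the familiar ones of the
chi-square distribution. The ingredients also have precedents. Pairing equal
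indices is the classical idea behind Khintchine's inequality and Wick's
formula. Moments of quadratic Rademacher chaos are estimated by counting
multigraphs in~\cite{BOR}, and $2\times2$ minors are used to bound the
variance of the estimator in~\cite{MA}. The recurrence in
Lemma~\ref{lem:count} is known; see, for example,~\cite{Lin}.

\subsection{Preliminaries}\label{sec:prelim}

Let $\|X\|_d\triangleq(\E|X|^d)^{1/d}$. A centered variable $X$ is
\emph{sub-gamma}~\cite{BLM}, written $X\in\Gamma(v,c)$, if
\begin{align}\label{eq:subgamma}
 \log\E e^{tX}\leqslant\frac{vt^2}{2(1-c|t|)}\quad\text{whenever }c|t|<1.
\end{align}
Expanding at $t=0$ shows that this forces $\E X^2\leqslant v$. The definition
printed in~\cite{Sko} has $|X|$ in the exponent. Only $X=0$ satisfies that
version, because $\log\E e^{t|X|}\geqslant t\,\E|X|$, so we use the standard
condition \eqref{eq:subgamma}.

Call $\{1,2\},\{3,4\},\ldots,\{2d-1,2d\}$ the \emph{blocks}. A \emph{matching}
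is a partition of $\{1,\ldots,2d\}$ into pairs; there are
$(2d-1)!!=1\cdot3\cdots(2d-1)$ of them. A matching is \emph{deranged} if none
of its pairs is a block. Let $D_d$ be the number of deranged matchings, so
that $D_0=1$ and $D_1=0$. Finally, put
\begin{align}
 I(\epsilon)\triangleq\frac{\epsilon-\log(1+\epsilon)}{2}.
\end{align}

\subsection{Results}

Throughout, $A$ is non-zero, symmetric and positive semi-definite, and $d$ is
an integer.

\subsubsection{One-Shot Estimator}

The corrected form of \eqref{eq:claimed} is as follows.

\begin{theorem}[One Sample]\label{thm:one}
The error $X=\err_H(A)$ satisfies
\begin{align}\label{eq:moments}
 |\E X^d|\leqslant D_d\quad\text{for all }d\geqslant0.
\end{align}
Moreover, $\|X\|_2\leqslant\sqrt2$, $\|X\|_3\leqslant10^{1/3}$, and
\begin{align}\label{eq:norms}
 \|X\|_d\leqslant d-1\quad\text{for all }d\geqslant4.
\end{align}
Finally, $X\in\Gamma(2,2)$, and for every $\epsilon>0$
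\begin{align}\label{eq:tail}
 \Pr[|X|\geqslant\epsilon]\leqslant2e^{-I(\epsilon)}
 \leqslant2e^{-\frac{\epsilon^2}{4(1+\epsilon)}}.
\end{align}
\end{theorem}

The idea is that a term in the expansion of $X^d$ has non-zero mean only if
its indices can be matched into equal pairs. Since $X$ has no diagonal terms,
the matching is deranged, and each matching accounts for total weight at most
$1$. This gives \eqref{eq:moments}, from which the rest is read off.

\subsubsection{Multiple-Sample Estimator}

Averaging divides both sub-gamma parameters by $n$.

\begin{theorem}[$n$ Samples]\label{thm:many}
We have $\err_{H^{(n)}}(A)\in\Gamma(\frac2n,\frac2n)$, and for every
$\epsilon>0$
\begin{align*}
 \Pr[|\err_{H^{(n)}}(A)|\geqslant\epsilon]\leqslant2e^{-nI(\epsilon)}
 \leqslant2e^{-\frac{n\epsilon^2}{4(1+\epsilon)}}.
\end{align*}
\end{theorem}

\begin{corollary}[Sample Size]\label{cor:size}
Let $\epsilon>0$ and $0<\delta<1$. Then $|\err_{H^{(n)}}(A)|<\epsilon$ with
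probability at least $1-\delta$ whenever
\begin{align}
 n\geqslant\frac{2\log(2/\delta)}{\epsilon-\log(1+\epsilon)}.
\end{align}
In particular, $n\geqslant4(1+\epsilon)\epsilon^{-2}\log(2/\delta)$ suffices.
\end{corollary}

\subsubsection{Necessity of the Corrections}

All-ones matrices show that the changes to \eqref{eq:claimed} are forced.
The next result is not used in proving the bounds above.

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Each assertion in \eqref{eq:claimed} fails for some $A$ with
$m\leqslant3$.
\item[(b)] For every $d$, $\sup_A\E[\err_H(A)^d]=D_d$. Moreover,
$\sup_A\|\err_H(A)\|_3>2$.
\item[(c)] If $\err_{H^{(n)}}(A)\in\Gamma(v,c)$ for all $A$, then
$v\geqslant2/n$ and $c\geqslant2/n$.
\item[(d)] Fix $\epsilon>0$. If
$\Pr[|\err_{H^{(n)}}(A)|\geqslant\epsilon]\leqslant Ce^{-nr}$ for all $A$ and
$n$, then $r\leqslant I(\epsilon)$.
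\end{enumerate}
\end{proposition}

For $0<\epsilon<3/8$ we have
$I(\epsilon)<\epsilon^2/4<\epsilon^2/(2(1+\frac83\epsilon))$. Hence, by (d),
the $n$-sample tail bound of~\cite[Theorem~2]{Sko} remains false even if its
sign is corrected and a constant prefactor is allowed. We do not claim that
$10^{1/3}\approx2.15$ or the prefactor $2$ in our tail bounds is optimal.

\subsection{Numerical Comparison with Related Work}

Table~\ref{tab:compare} shows that the elementary proof loses nothing in the
worst case over $A$. The bounds of~\cite{CK,HW} improve when the trace is
spread over many eigenvalues, whereas ours, like those in~\cite{Sko}, do not
depend on $A$.

\begin{table}[h]
\centering
\caption{Sufficient sample sizes, worst case over $A$. The example has
$\epsilon=0.1$ and $\delta=10^{-3}$.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
Source & $n/\log(2/\delta)$ & Example\\
\midrule
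Corollary~\ref{cor:size} & $2/(\epsilon-\log(1+\epsilon))$ & 3242\\
\cite{RA}, from the proof & $4/(\epsilon^2-\frac23\epsilon^3)$ & 3258\\
\cite{HW}, specialized & $4(1+\epsilon)/\epsilon^2$ & 3345\\
\cite{RA}, as stated & $6/\epsilon^2$ & 4561\\
\cite{CK}, specialized & $8(1+\epsilon)/\epsilon^2$ & 6689\\
\bottomrule
\end{tabular}
\end{table}

\section{Auxiliary Results}

We need one counting fact, which we prove for completeness.

\begin{lemma}[Deranged Matchings]\label{lem:count}
For $d\geqslant1$,
\begin{align}\label{eq:rec}
 D_{d+1}=2d\,(D_d+D_{d-1}),
\end{align}
so $D_2=2$, $D_3=8$ and $D_4=60$. For $0\leqslant t<\frac12$, the series
$F(t)\triangleq\sum_{d\geqslant0}D_dt^d/d!$ satisfies
\begin{align}\label{eq:F}
 \log F(t)=-t-\tfrac12\log(1-2t)\leqslant\frac{t^2}{1-2t}.
\end{align}
\end{lemma}

\begin{proof}
With $d+1$ blocks, the point $1$ has $2d$ possible partners $p$. Let $p'$ be
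the other point in the block of $p$. If $2$ is matched to $p'$, there are
$D_{d-1}$ ways to finish. If not, we may regard $\{2,p'\}$ as a new block,
and there are $D_d$ ways. This proves \eqref{eq:rec}.

The series converges because $D_d\leqslant(2d-1)!!\leqslant2^dd!$. The
recurrence says that $F'=2t(F'+F)$, so
$\log F(t)=\int_0^t\frac{2s}{1-2s}\,ds$. Evaluating the integral gives the
equality in \eqref{eq:F}, and $1-2s\geqslant1-2t$ gives the inequality.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:one}}

Rescale $A$ so that $\tr(A)=1$, and put $u_i\triangleq\sqrt{a_{ii}}$. Since
$z_i^2=1$ and the $2\times2$ principal minors of $A$ are non-negative,
\begin{align*}
 X=\sum_{i\neq j}a_{ij}z_iz_j,\qquad |a_{ij}|\leqslant u_iu_j,
 \qquad \sum_iu_i^2=1.
\end{align*}

\subsubsection{Union Bound over Matchings}

Let $W$ be the set of sequences $(i_1,\ldots,i_{2d})\in\{1,\ldots,m\}^{2d}$
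in which every value occurs an even number of times and
$i_{2k-1}\neq i_{2k}$ for all $k$. Expanding $X^d$ and taking expectations
gives
\begin{align*}
 |\E X^d|=\Big|\sum_{W}a_{i_1i_2}\cdots a_{i_{2d-1}i_{2d}}\Big|
 \leqslant\sum_{W}u_{i_1}\cdots u_{i_{2d}}.
\end{align*}
Each sequence in $W$ is constant on every pair of some matching. That
matching is deranged, because $i_{2k-1}\neq i_{2k}$. For a fixed matching,
the sum of $u_{i_1}\cdots u_{i_{2d}}$ over \emph{all} sequences constant on
its pairs is $(\sum_iu_i^2)^d=1$. The terms are non-negative, so summing over
the $D_d$ deranged matchings proves \eqref{eq:moments}.

\subsubsection{Sub-Gamma Property and Tails}

By \eqref{eq:moments}, for $|t|<\frac12$,
\begin{align}\label{eq:mgf}
 \E e^{tX}=\sum_{d\geqslant0}\frac{t^d\,\E X^d}{d!}\leqslant F(|t|).
\end{align}
Thus $X\in\Gamma(2,2)$ by \eqref{eq:F}. Markov's inequality applied to
$e^{tX}$ and $e^{-tX}$ gives
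$\Pr[|X|\geqslant\epsilon]\leqslant2e^{-t\epsilon}F(t)$ for $0<t<\frac12$.
Take $t=\frac{\epsilon}{2(1+\epsilon)}$, so that
$1-2t=\frac1{1+\epsilon}$. The two parts of \eqref{eq:F} then give
\begin{align}\label{eq:rate}
 t\epsilon-\log F(t)=I(\epsilon)\geqslant\frac{\epsilon^2}{4(1+\epsilon)},
\end{align}
which proves \eqref{eq:tail}.

\subsubsection{Absolute Moments}

We already have $\E X^2\leqslant D_2=2$. Since $z^TAz\geqslant0$, we have
$X\geqslant-1$, so $|X|^d\leqslant X^d+2$ and
\begin{align}
 \E|X|^d\leqslant D_d+2.
\end{align}
The right side is $10$ for $d=3$, and $62\leqslant3^4$ for $d=4$. For
$d\geqslant5$ it suffices to check that $(2d-1)!!+2\leqslant(d-1)^d$. At
$d=5$ this reads $947\leqslant1024$. Passing from $d$ to $d+1$ multiplies the
left side by at most $2d+1$, and the right side by
\begin{align*}
 d\Big(1+\frac1{d-1}\Big)^d\geqslant d\Big(1+\frac d{d-1}\Big)>2d+1.
\end{align*}
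This proves \eqref{eq:norms} and the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:many}}

Let $S=n\cdot\err_{H^{(n)}}(A)$, a sum of $n$ independent copies of $X$. By
\eqref{eq:mgf}, $\E e^{tS}\leqslant F(|t|)^n$ for $|t|<\frac12$. Replacing
$t$ by $t/n$ and using \eqref{eq:F} shows that
$S/n\in\Gamma(\frac2n,\frac2n)$. Markov's inequality gives
$\Pr[|S|\geqslant n\epsilon]\leqslant2(e^{-t\epsilon}F(t))^n$ for
$0<t<\frac12$, and the choice of $t$ in \eqref{eq:rate} finishes the
proof.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:size}}

Each condition on $n$ makes the corresponding bound in
Theorem~\ref{thm:many} at most $\delta$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $J_m$ be the all-ones matrix of size $m$, and let
\begin{align*}
 X_m\triangleq\err_H(J_m)=\frac{(z_1+\cdots+z_m)^2}{m}-1.
\end{align*}

(a) The variable $X_3$ equals $2$ with probability $\frac14$ and $-\frac23$
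otherwise, so $\E X_3^2=\frac43$. This rules out both $\|X_3\|_2\leqslant1$
and $X_3\in\Gamma(1,\frac83)$. Next, $|X_2|=|z_1z_2|=1$ always, whereas the
tail bound in \eqref{eq:claimed} is less than $1$ for $0<\epsilon<\frac38$.

(b) By the central limit theorem, $X_m$ converges in law to $G=g^2-1$, where
$g$ is standard normal. Theorem~\ref{thm:one} bounds every absolute moment of
$X_m$ uniformly in $m$, so all moments and absolute moments converge too. For
$0\leqslant t<\frac12$ we have $\E e^{tG}=e^{-t}(1-2t)^{-1/2}=F(t)$, and
hence $\E G^d=D_d$. Since $G$ is negative with positive probability,
$\E|G|^3>\E G^3=8$.

(c) As $m\to\infty$, the error $\err_{H^{(n)}}(J_m)$ converges in law to the
average $\bar G_n$ of $n$ independent copies of $G$. By Fatou's lemma,
$\bar G_n\in\Gamma(v,c)$. Its variance is $2/n$, so $v\geqslant2/n$. Its
moment generating function is infinite at $t=n/2$, so $c\geqslant2/n$.

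(d) The law of $\bar G_n$ is continuous, so the same limit gives
$\Pr[\bar G_n\geqslant\epsilon]\leqslant Ce^{-nr}$. Cram\'er's
theorem~\cite[Section~2.2]{DZ} states that
\begin{align*}
 \lim_{n\to\infty}\tfrac1n\log\Pr[\bar G_n\geqslant\epsilon]
 =-\sup_{t\geqslant0}\big(t\epsilon-\log\E e^{tG}\big).
\end{align*}
The supremum is attained where $\frac{2t}{1-2t}=\epsilon$, that is, at
$t=\frac{\epsilon}{2(1+\epsilon)}$. By \eqref{eq:rate} it equals
$I(\epsilon)$, so $r\leqslant I(\epsilon)$.\hfill$\square$

\section{Conclusion}

The worst-case concentration of Hutchinson's estimator follows from two
facts: its error has no diagonal terms, and
$a_{ij}^2\leqslant a_{ii}a_{jj}$. A union bound turns these into the sharp
estimate $|\E X^d|\leqslant D_d$. That estimate yields the moment bound
of~\cite{Sko} at every order where it is true, together with the optimal
sub-gamma parameters and tail exponent.

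\end{document}
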